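# Accuracy Caps Loss-Difference Information: The Worst Case over All Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Accuracy can force a learner to reveal its training set through its loss differences. For a class of linear predictors with excess risk $\varepsilon$, the information that survives Gaussian noise of standard deviation $\tau$ is known to be of order $n/(1+(\tau/\varepsilon)^2)$. We ask how much information an arbitrary learning problem can force, and we determine the answer up to constants for $\tau\le1$. Among convex problems learnable at rate $\varepsilon$, in any geometry, the worst case is $\Theta(n/(1+\tau/\varepsilon))$. Among all bounded problems it is larger by a factor of order $\min\{1/\tau,\sqrt{\ln(e+\tau/\varepsilon)}\}$. The convex rate is attained by bagging with a random subsampling rate, which flattens rare large losses. For Lipschitz stochastic convex optimization this gives a rate-optimal learner whose noisy loss differences carry $O(\sqrt n/\tau)$ nats at every law and in every dimension. This order is optimal for $n^{-1/2}\le\tau\le1$, where the known stability bound is no better than the trivial bound $n$.

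## 1 Introduction

In the supersample experiment of Steinke and Zakynthinou (2020), a learner is trained on one point from each of $n$ pairs $\widetilde Z$, and hidden bits $U$ record which. Let $X$ list the differences between the two losses of each pair (Wang and Mao, 2023), and let $G$ be standard Gaussian noise. Yueksel (2026) studied
$$\mathcal I_D(\tau)=I(X+\tau G;U\mid\widetilde Z)$$
for linear predictors with a smooth convex link, on product laws $D$ in dimension at least of order $n$. At the optimal sample size for excess risk $\varepsilon$, its worst-case order there is $n/(1+(\tau/\varepsilon)^2)$.

The upper half of that result uses the geometry of the class and of the data. In a general problem, a model that must memorize its sample might also be forced to display what it has memorized, through losses much larger than $\varepsilon$. How much can it be forced to display, if we assume only that the problem is learnable? Does convexity make a difference?

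**Table 1: Bounds on the Information in Noisy Loss Differences** ($\varepsilon\le\tau\le1$).

| Work | Problems and laws | Order | Tight |
|---|---|---|---|
| Steinke and Zakynthinou (2020) | learners with uniform stability $\gamma$ | $\gamma^2n^2/\tau^2$ | upper bound only |
| Yueksel (2026) | linear predictors, product laws, $d\gtrsim n$ | $n\varepsilon^2/\tau^2$ | yes |
| This paper | all learnable convex problems, all laws | $n\varepsilon/\tau$ | yes |
| This paper | all learnable bounded problems, all laws | $\rho\,n\varepsilon/\tau$ | yes |

We answer both questions. Take the worst problem learnable at rate $\varepsilon$, the best learner with excess risk $O(\varepsilon)$, and the worst law. For $\tau\le1$ the information is
$$\Theta\Big(\frac n{1+\tau/\varepsilon}\Big)\ \text{ for convex problems},\qquad \Theta\Big(\frac{\rho\,n}{1+\tau/\varepsilon}\Big)\ \text{ in general},$$
where
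$$\rho=\min\big\{1/\tau,\ \sqrt{\ln(e+\tau/\varepsilon)}\big\}.$$

The paper contributes the following.

- Matching upper and lower bounds for both classes (Theorem 1). The upper bounds assume no Lipschitz condition, curvature, dimension bound or uniform convergence.
- A learner that removes the factor $\rho$ for every convex loss (Section 5.3). Its analysis is the main technical step.
- A problem in which every accurate learner pays the factor $\rho$ (Section 5.4). A short random key keeps this problem learnable at every law without hiding the model.
- The order $n/(1+\tau\sqrt n)$ for Lipschitz stochastic convex optimization (Corollary 2).

### 1.1 Related Work

Without noise, lower bounds in convex optimization are due to Livni (2023) and Attias et al. (2024) for the model, and to Haghifam et al. (2023) for the losses of gradient descent. Sefidgaran et al. (2025) avoid such examples by projecting and quantizing the model. Information is known to be controlled by the risk or the generalization gap for interpolating classifiers (Haghifam et al., 2022) and for the Gibbs algorithm (Aminian et al., 2021). The only earlier upper bounds for $\mathcal I_D(\tau)$ that we know to exploit the noise are those in Table 1. The first is Theorem 6.8 of the extended version of Steinke and Zakynthinou (2020).

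Several of our tools come from earlier work.

- Running a learner on a resample to obtain an approximate empirical minimizer goes back to Shalev-Shwartz et al. (2010).
- The link between Gaussian width and estimation in Gaussian noise is developed by Zadik (2026) and by Khribch and Chérief-Abdellatif (2026). The latter's results contain Lemma 4(a) up to a constant.
- Lemma 5 is a case of the distributional form, due to Liu and Zadik (2026), of the theorem of Bednorz and Latała (2014).
- Lemma 6(i) is an analogue for subsampling of a phenomenon found by Talagrand (1989): averaging the noise operator over time improves Markov's inequality by about a logarithm. See also Chen (2025, Lemma 4).
- Bagging is due to Breiman (1996), and Soloff et al. (2024) prove that it is stable.
- Our lower bounds, like Yueksel's, start from beta-prior fingerprinting (Steinke and Ullman, 2017).

## 2 Setting

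Information is in nats. A *problem* consists of a parameter set $W$, a data space $\mathcal Z$ and a bounded measurable loss $f$ with $|f(\theta,z)-f(\theta,z')|\le1$. It is *convex* if $W$ is a convex subset of a real vector space and every $f(\cdot,z)$ is convex. We assume that infima of empirical risks, and convex combinations in $W$, are measurable.

For a law $D$, write $F_D(\theta)=\mathbb E_Df(\theta,Z)$ and $F_D^*=\inf_WF_D$. A *learner* maps a sample and an independent seed to $\widehat\theta\in W$. It is *$\varepsilon$-accurate* if $\mathbb EF_D(\widehat\theta)-F_D^*\le\varepsilon$ for every law $D$ on $\mathcal Z$.

**Definition (Learnability).** A problem is *$(n,\varepsilon)$-learnable* if, for $m=0,\dots,n-1$, it has an $\varepsilon_m$-accurate learner $A_m$ using $m$ samples, with $\sum_{m<n}\varepsilon_m\le n\varepsilon$.

Thus $n\varepsilon$ bounds the expected regret on an i.i.d. stream of length $n$. If the minimax excess risk is of order $m^{-\alpha}$ for a fixed $\alpha<1$, then $\varepsilon$ can be taken of the order of the minimax excess risk at $n$.

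The candidates $\widetilde Z=(Z_{j,i})_{j\in\{0,1\},i\in[n]}$ are i.i.d. from $D$. The bits $U$ are uniform on $\{0,1\}^n$ and independent of them, and $\sigma_i=1-2U_i$. The learner trains on $(Z_{U_i,i})_i$, and the other candidates are the *ghosts*. Put
$$X_i(\theta)=f(\theta,Z_{1,i})-f(\theta,Z_{0,i}),\qquad X=X(\widehat\theta).$$
The quantity $\mathcal I_D(\tau)$ is the largest of the three measures of Yueksel (2026). So our upper bounds also cover the summed loss-difference conditional mutual information (CMI), $\sum_iI(X_i+\tau G_i;U_i\mid\widetilde Z)$. The letter $C$ denotes absolute constants.

## 3 Main result

**Theorem 1 (Two-sided cap).**

(a) Every $(n,\varepsilon)$-learnable problem has a $48\varepsilon$-accurate learner using $n$ samples such that, for every law $D$ and every $\tau\in[0,1]$,
$$\mathcal I_D(\tau)\le C\,\frac{\rho\,n}{1+\tau/\varepsilon}.$$
If the problem is convex, there is such a learner for which the bound holds without $\rho$, for every $\tau\ge0$.

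(b) For every $K\ge1$ there are $c_K,C_K>0$ with the following property. If $C_K\ln(en)/n\le\varepsilon\le1/C_K$ and $\tau\in[0,1]$, there is an $(n,\varepsilon)$-learnable problem on which every $K\varepsilon$-accurate learner using $n$ samples has
$$\sup_D\mathcal I_D(\tau)\ge c_K\,\frac{\rho\,n}{1+\tau/\varepsilon}.$$
There is also such a problem that is convex, with a linear loss, for which the bound holds without $\rho$.

The learners in (a) depend on neither $\tau$ nor $D$. For any fixed $K\ge48$ the two parts match. The factor $\rho$ is of order one when $\tau\lesssim\varepsilon$ or $\tau\asymp1$, and of order $\sqrt{\ln(1/\varepsilon)}$ when $\tau=\varepsilon^\alpha$ for a fixed $\alpha\in(0,1)$.

**An Example.** The following heuristic explains both rates, and Section 5.4 makes it precise. Suppose a learner estimates $N$ biases, and each affects the loss by $\pm a$. Its excess risk is about $\varepsilon=a\sqrt{N/n}$. Each coordinate of the model is evaluated at about $n/N$ ghosts, so an observer can read it when $a\sqrt{n/N}\gtrsim\tau$. This allows $N\asymp n\varepsilon/\tau$.

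A nonconvex loss can instead display the model through rare spikes. A spike of height $\tau\sqrt L$ stands out among $e^{\Theta(L)}$ noisy values, so it can convey about $L$ nats. A risk budget of $\varepsilon$ pays for $n\varepsilon/(\tau\sqrt L)$ spikes, and $L$ can be as large as $\rho^2$.

## 4 What the cap means for convex optimization and for CMI bounds

Call a problem *Lipschitz convex* if $W$ is a compact convex subset of the unit ball of some $\mathbb R^d$ and every $f(\cdot,z)$ is convex and $1$-Lipschitz, with values in $[-1,1]$.

**Corollary 2 (Stochastic convex optimization).**

(i) Every Lipschitz convex problem has a $C/\sqrt n$-accurate learner with $\mathcal I_D(\tau)\le Cn/(1+\tau\sqrt n)$ for all $D$ and all $\tau\ge0$.

(ii) For every $K$, all sufficiently large $n$ and every $\tau\in[0,1]$, some Lipschitz convex problem forces $\sup_D\mathcal I_D(\tau)\ge c_Kn/(1+\tau\sqrt n)$ on every $K/\sqrt n$-accurate learner.

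*Proof.* Averaged stochastic gradient descent is $3/\sqrt{m+1}$-accurate with $m$ samples, so the problem is $(n,6/\sqrt n)$-learnable. Apply Theorem 1(a) to $f/2$.

For (ii), take the linear instance of Section 5.4 with $\varepsilon=12/\sqrt n$, so that $a=N^{-1/2}$. In the parameter $a\theta$, its loss is $1$-Lipschitz and its domain lies in the unit ball. ∎

Stability analyses of this class give $\gamma\asymp n^{-1/2}$ at the optimal rate, so the first row of Table 1 gives only $n/\tau^2$. At $\tau=1$, Corollary 2 lowers this from $n$ to $\sqrt n$.

*Remark (Generalization bounds).* The decoupling argument in Section 4 of Yueksel (2026) bounds the absolute expected generalization gap by $\sqrt{2(1+\tau^2)\mathcal I_D(\tau)/n}$. At $\tau=1$, Theorem 1 makes this $O(\sqrt\varepsilon)$ for an $O(\varepsilon)$-accurate learner in every learnable problem. In the worst case no accurate learner and no $\tau\le1$ does better. For Lipschitz convex problems the resulting rate is $n^{-1/4}$.

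*Remark (Ensembles).* Replace $W$ by the finitely supported laws on $W$, and the loss by the mean loss. The new problem is convex and still $(n,\varepsilon)$-learnable. So in every problem the factor $\rho$ can be avoided by reporting the mean loss of an ensemble.

## 5 Proof of Theorem 1: two widths, one average and one reader

### 5.1 Architecture and the Two Widths

Learnability bounds the correlation that the loss differences can have with random signs. Information in Gaussian noise is bounded by their correlation with a Gaussian vector. The two differ because of rare large coordinates. These cost the factor $\rho$ in general, and bagging removes that cost.

For a bounded random vector $V\in\mathbb R^n$, let $I_\tau(V)=I(V;V+\tau G)$ with $G$ independent of $V$. Define the Bernoulli and Gaussian *widths*
$$b(V)=\sup\mathbb E\langle s,V\rangle,\qquad w(V)=\sup\mathbb E\langle g,V\rangle .$$
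The suprema run over couplings of $V$ with $s$ uniform on $\{\pm1\}^n$ and with $g\sim\mathcal N(0,I_n)$.

Both widths are subadditive, and $b(V)\le\mathbb E\|V\|_1$. Neither increases under conditional expectation. Indeed, any coupling of $\mathbb E[V\mid\mathcal F]$ extends to $V$ by drawing $V$ from its conditional law given $\mathbb E[V\mid\mathcal F]$.

Fix the candidates, and put
$$T(\theta)=\sum_{j,i}f(\theta,Z_{j,i}),\qquad m(u)=\inf_\theta\sum_if(\theta,Z_{u_i,i}),\qquad\bar m=2^{-n}\sum_{u\in\{0,1\}^n}m(u).$$
For all $\theta$ and $u$,
$$\sum_i(1-2u_i)X_i(\theta)=T(\theta)-2\sum_if(\theta,Z_{u_i,i})\le T(\theta)-2m(u).$$
Hence every random parameter $\vartheta$ satisfies
$$b(X(\vartheta))\le\lambda(\vartheta):=\mathbb ET(\vartheta)-2\bar m.\tag{1}$$
Taking $\vartheta$ constant shows that $T(\theta)\ge2\bar m$ for every $\theta$.

### 5.2 The General Upper Bound

The next two lemmas are proved in Appendices A and B.

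**Lemma 3 (Resampling).** An $(n,\varepsilon)$-learnable problem has learners $B_0,\dots,B_n$, with $B_k$ using $k$ samples, such that the following holds at every $D$. Let $\delta_k$ be the excess risk of $B_k$, and let $r_k=kF_D^*-\mathbb E\inf_\theta\sum_{i\le k}f(\theta,Z_i)$. Then
$$\delta_k\le\frac{24n\varepsilon}{k+1},\qquad r_k\le6n\varepsilon,\qquad\mathbb E\sum_{i\le k}f(B_k(Z_1,\dots,Z_k),Z_i)\le kF_D^*+2n\varepsilon.$$

**Lemma 4 (Width-to-information transfer).** Let $V\in\mathbb R^n$ be bounded, $b=b(V)$ and $\tau>0$. Then:

(a) $I_\tau(V)\le w(V)/\tau$;

(b) $I_\tau(V)\le20(b/\tau)\sqrt{\ln(e+n\tau/b)}$;

(c) $I_\tau(V)\le32(b/\tau)(1+1/\tau)$ if $V\in[-1,1]^n$.

Let $R$ collect the seeds of $B_0,\dots,B_n$. It is independent of $(\widetilde Z,U)$, so
$$\mathcal I_D(\tau)\le I(X+\tau G;U\mid\widetilde Z,R)\le\mathbb E\,I_\tau(X),\tag{2}$$
where $I_\tau(X)$ is computed at fixed $(\widetilde Z,R)$. We compute $\lambda$ in the same way.

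Let $\vartheta$ be the output of $B_k$ on $k$ of the training points, chosen independently of the data, where $k$ may be random. The other $2n-k$ candidates are independent of $\vartheta$. So Lemma 3 gives $\mathbb ET(\vartheta)\le2nF_D^*+2n\varepsilon+2n\,\mathbb E\delta_k$ and $\mathbb E\bar m\ge nF_D^*-6n\varepsilon$.

If $k=n$ or $k\sim\mathrm{Bin}(n,1/2)$, then $\mathbb E[1/(k+1)]\le2/n$. In both cases,
$$\mathbb E\delta_k\le48\varepsilon,\qquad\mathbb E\lambda(\vartheta)\le110\,n\varepsilon.\tag{3}$$

For a general problem, use the learner $B_n$. The right sides of Lemma 4(b) and (c) are concave and nondecreasing in $b$. For (b), this holds because it is a nonnegative perspective of the concave function $\sqrt{\ln(e+x)}$. Jensen's inequality and (1)–(3) therefore give
$$\mathcal I_D(\tau)\le C\rho\,n\varepsilon/\tau\qquad(0<\tau\le1).\tag{4}$$

### 5.3 Bagging at a Random Rate

For a convex problem, the learner works as follows.

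1. Draw $P$ uniformly from $[1/2,3/4]$, and keep each training point independently with probability $P$.
2. Output the exact average of $B_{|S'|}(S';R)$ over the subsample $S'$ that retains each kept point independently with probability $1/(2P)$.

Overall, $S'$ contains each training point independently with probability $1/2$. By convexity and (3), this learner is $48\varepsilon$-accurate.

Encode a subsample by $\omega\in\Omega=\{0,1,*\}^n$. Here $\omega_i$ names the candidate used from pair $i$, and $*$ means that neither is used. Let $\mu_p$ be the product law with coordinate probabilities $(p/2,p/2,1-p)$, and put $\mu=\mu_{1/2}$. Given $P$, the kept points have a code $\omega\sim\mu_P$.

Let $\pi_{p,\omega}$ be the law of the code obtained from $\omega$ by retaining each entry with probability $1/(2p)$ and otherwise writing $*$. Its average over $\omega\sim\mu_p$ is $\mu$. For a function $u$ on $\Omega$, write $u_p(\omega)=\mathbb E_{\pi_{p,\omega}}u$.

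We need two tools, proved in Appendices B and C.

**Lemma 5 (Decomposition; Liu and Zadik, 2026).** Let $V\in\mathbb R^n$ take finitely many values, with rational probabilities. Then $V=V'+V''$ for functions $V',V''$ of $V$ with $w(V')+\mathbb E\|V''\|_1\le Cb(V)$.

**Lemma 6 (Thinning flattens spikes).** Let $u\ge0$ on $\Omega$ have mean $\bar u=\mathbb E_\mu u>0$. Let $P$ be uniform on $[1/2,3/4]$ and $\omega\sim\mu_P$.

(i) For every $\eta>\bar u$, we have $\mathbb E\min\{u_P(\omega),\eta\}^2\le192\,\eta\bar u/\ln(\eta/\bar u)$.

(ii) Every real random variable $\xi$ with $|\xi|\le u_P(\omega)$ has $I_\tau(\xi)\le400\,\bar u/\tau$ for all $\tau>0$.

Part (ii) also holds, trivially, when $\bar u=0$.

Fix $(\widetilde Z,R)$. Let $\theta(\omega)$ be the output of the base learner on the subsample with code $\omega$, and put $\lambda=\mathbb E_\mu T(\theta(\cdot))-2\bar m$. For a law $\pi$ on $\Omega$, let $\theta_\pi=\mathbb E_\pi\theta(\cdot)\in W$. The bagged learner outputs $\theta_\pi$ at $\pi=\pi_{P,\omega}$.

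**Step 1: Linearization.** Each map $\pi\mapsto f(\theta_\pi,Z_{j,i})$ is convex on the simplex of laws on $\Omega$, and $\mu$ lies in the relative interior of this simplex. So the map has an affine minorant $\ell_{j,i}$ that agrees with it at $\mu$. Identify $\omega$ with its point mass, and put
$$\beta_{j,i}(\omega)=f(\theta(\omega),Z_{j,i})-\ell_{j,i}(\omega)\ge0.$$
Convexity gives, for every $\pi$,
$$0\le f(\theta_\pi,Z_{j,i})-\ell_{j,i}(\pi)\le\mathbb E_\pi\beta_{j,i}.\tag{5}$$
Since $T(\theta_\mu)\ge2\bar m$,
$$\sum_{j,i}\mathbb E_\mu\beta_{j,i}=\mathbb E_\mu T(\theta(\cdot))-T(\theta_\mu)\le\lambda.\tag{6}$$

**Step 2: Splitting the Linear Part.** Define a vector $V$ on $\Omega$ by
$$V_i=\ell_{1,i}-\ell_{0,i}=X_i(\theta(\cdot))-\beta_{1,i}+\beta_{0,i}.$$
Under $\mu$, (1) and (6) give $b(V)\le2\lambda$. Decompose $V=V'+V''$ by Lemma 5, and put $u^{(i)}=|V''_i|+\beta_{0,i}+\beta_{1,i}$. Then
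$$w(V')+\sum_i\mathbb E_\mu u^{(i)}\le C\lambda.\tag{7}$$

**Step 3: The Bagged Loss Differences.** The functions $\ell_{j,i}$ are affine. So by (5), the loss differences of the bagged learner have the form
$$X=V'_P(\omega)+\xi,\qquad|\xi_i|\le u^{(i)}_P(\omega).$$
The first term is a conditional expectation of $V'$ evaluated at a code of law $\mu$. Its Gaussian width is therefore at most $w(V')$.

**Step 4: Information.** Split the noise into two independent parts of variance $\tau^2/2$, and add one to each term. Use data processing, then subadditivity of information over channels with independent noises, and finally Lemmas 4(a) and 6(ii) with (7). This gives
$$I_\tau(X)\le I_{\tau/\sqrt2}\big(V'_P(\omega)\big)+\sum_iI_{\tau/\sqrt2}(\xi_i)\le C\lambda/\tau .$$
By (2) and (3),
$$\mathcal I_D(\tau)\le Cn\varepsilon/\tau\qquad(\tau>0).\tag{8}$$

### 5.4 Reading the Model through Probes

The hard problems share one frame. A parameter consists of a vector $\theta$, in $[-1,1]^N$ or in $\{\pm1\}^N$, and a *key* with $\Gamma$ possible values. There are three kinds of data point:

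- a null point, with loss $0$;
- labelled points $(x,y)\in[N]\times\{\pm1\}$, with loss $-ay\theta_x$, where $a=\frac\varepsilon{12}\sqrt{n/N}$;
- finitely many *probes*, whose average loss does not depend on the parameter.

The labelled part is easy to learn. Let $\nu_x$ be the probability of $(x,1)$ minus that of $(x,-1)$, and let $\widehat\nu_x$ be its empirical version from $m$ samples. On this part, the rule $\theta_x=\operatorname{sign}\widehat\nu_x$ (with $\operatorname{sign}0=1$) has excess risk at most $2a\sum_x\mathbb E|\widehat\nu_x-\nu_x|\le2a\sqrt{N/m}$. For $m=0$ the excess is at most $2a$. Hence
$$\sum_{m<n}(\text{excess risk with }m\text{ samples})\le\sum_{m<n}3a\sqrt{\frac N{m+1}}\le6a\sqrt{Nn}=\frac{n\varepsilon}2.\tag{9}$$

Let $M=\lfloor n/18\rfloor$, which is at least $n/36$ for $n\ge18$. A *reader* receives the key, $M$ independent uniform probes, and their losses with independent $\mathcal N(0,\tau^2)$ noise added. Call these noisy losses $O_1,\dots,O_M$. For every parameter, the reader must return $\widetilde\theta\in\mathbb R^N$ with
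$$\mathbb E\widetilde\theta=\theta,\qquad\operatorname{Var}\widetilde\theta_x\le1\ \text{ for all }x.$$

For $p\in[-1,1]^N$, let $D_p$ give mass $1/3$ to each kind of point. Probes are uniform, and labelled points have $x$ uniform and $\mathbb E[y\mid x]=p_x$.

**Proposition 7 (A readable model leaks).** For every $K\ge1$ there are $c_0\in(0,1/288]$, $c_1>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, $1\le N\le c_0n$, and a reader exists. Then every learner with excess risk at most $K\varepsilon$ at all the laws $D_p$ has
$$\sup_p\mathcal I_{D_p}(\tau)\ge c_1N-\ln\Gamma.$$

The proof is in Appendix D. Now let $\varepsilon\le\tau\le1$. Taking $C_K$ large ensures that $n\ge n_0$ and that the integer parts below are positive. It also ensures $a\le1/2$, because both instances have $N\ge c_0n\varepsilon/256$. All losses then lie in $[-1/2,1/2]$.

**The Linear Instance.** Take $W=[-1,1]^N$, $\Gamma=1$ and $N=\lfloor c_0n\varepsilon/\tau\rfloor$. The probes are a second copy of $[N]\times\{\pm1\}$, again with loss $-ay\theta_x$. A learner may treat them as labelled points, so the problem is $(n,\varepsilon)$-learnable by (9). The estimate
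$$\widetilde\theta_x=-\frac N{aM}\sum_{i\le M}\mathbf 1\{x_i=x\}\,y_iO_i$$
is unbiased, and
$$\operatorname{Var}\widetilde\theta_x\le\frac NM\Big(1+\frac{\tau^2}{a^2}\Big)\le36(c_0+144c_0^2)\le1.\tag{10}$$
Proposition 7 gives $\sup_D\mathcal I_D(\tau)\ge c_0c_1n\varepsilon/(2\tau)$.

**The Keyed Instance.** Suppose $\rho\ge6$, and put
$$h=\frac{\rho\tau}2,\quad L=\Big\lfloor\frac{\rho^2}{32}\Big\rfloor,\quad Q=\Big\lceil\frac{\rho\tau}{\varepsilon2^L}\Big\rceil,\quad\Gamma=2^LQ,\quad J=\Big\lfloor\frac{c_0n}\Gamma\Big\rfloor,\quad N=JL.$$
Then $h\le1/2$. Since $2^L\le e^{\rho^2}\le e+\tau/\varepsilon\le\rho\tau/\varepsilon$, we have $\rho\tau/\varepsilon\le\Gamma\le2\rho\tau/\varepsilon\le2/\varepsilon$. With $L\ge\rho^2/64$ and $\rho\le2\tau/\varepsilon$, this gives
$$\frac{c_0}{256}\cdot\frac{\rho\,n\varepsilon}\tau\le N\le c_0n.\tag{11}$$

The vector $\theta\in\{\pm1\}^N$ is divided into $J$ blocks $(\theta_{j,l})_{l\le L}$. The key is $(k,t_0)\in\{\pm1\}^L\times[Q]$. A probe is $(j,\zeta,t)\in[J]\times\{\pm1\}^L\times[Q]$, with loss
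$$h\cdot\mathbf 1\{t=t_0\text{ and }\zeta_l=k_l\theta_{j,l}\text{ for all }l\}.$$
The average loss over probes is $h/\Gamma$ for every parameter.

For each probe and each $\theta$, exactly one key gives a nonzero loss. So a uniformly random key costs at most $h/\Gamma\le\varepsilon/2$ in expectation, at every law. Probe losses are nonnegative, so (9) shows that the problem is $(n,\varepsilon)$-learnable.

Thresholding a noisy probe loss at $h/2$ errs with probability
$$q=\mathbb P(G_1>\rho/4)\le\tfrac12e^{-\rho^2/32}\le2^{-L-1}\le\tfrac14.$$
Define
$$\widetilde\theta_{j,l}=\frac{J\Gamma}{M(1-2q)}\sum_{i\le M}\mathbf 1\{j_i=j,\ t_i=t_0,\ O_i>h/2\}\,k_l\zeta_{i,l}.$$
Given the probe, the event $O_i>h/2$ has probability $q$, plus $1-2q$ if the loss is nonzero. As $\zeta_{i,l}$ is a fair sign, each summand has mean $(1-2q)\theta_{j,l}/(J\Gamma)$. Its second moment is at most $(q+2^{-L})/(JQ)\le2/(J\Gamma)$. So $\widetilde\theta$ is unbiased, with variances at most $8J\Gamma/M\le288c_0\le1$.

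For $C_K$ large, (11) gives $\ln\Gamma\le\ln n\le c_1N/2$. Proposition 7 then yields $\sup_D\mathcal I_D(\tau)\ge c_0c_1\rho\,n\varepsilon/(512\tau)$.

### 5.5 Assembly

For $\tau\ge\varepsilon$, part (a) follows from (4) and (8). For $\tau<\varepsilon$ it follows from $\mathcal I_D(\tau)\le n\ln2$, since $\rho\ge1$ on $[0,1]$.

For $\tau\ge\varepsilon$, the linear instance proves the convex claim of (b), and also the general claim when $\rho<6$. The keyed instance covers $\rho\ge6$. For $\tau<\varepsilon$ we have $\rho<2$, and $\mathcal I_D(\tau)\ge\mathcal I_D(\varepsilon)$ by data processing, so the linear instance built for noise $\varepsilon$ suffices. ∎

## 6 Which hypotheses are needed

**The Learner Must Be Chosen.** Theorem 1(a) does not hold for every accurate learner. Take $\mathcal Z=[4n^2]$, $W=[0,1]^{\mathcal Z}$ and $f(\theta,z)=\theta_z$, so that $\theta=0$ is always optimal. Let the learner output the indicator of its training set if the training points are distinct, and $0$ otherwise.

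Its excess risk is the probability that $n+1$ draws contain exactly one coinciding pair and that this pair includes the last draw. By exchangeability this is at most $2/(n+1)$. At the uniform law, all candidates are distinct with probability at least $1/2$, and then $X=-\sigma$. So $\mathcal I_D(1)=\Omega(n)$.

**Learnability on a Family Is Not Enough.** In the linear instance, take $N=\lfloor c_0n\rfloor$ and change the probe loss to $-y\theta_x/2$. Probes have mean loss zero at every $D_p$, so (9) still holds on this family. The first bound in (10), with $1/2$ in place of $a$, gives a reader at $\tau=1$. By Proposition 7, every learner with excess risk at most $K\varepsilon$ on the family has $\sup_p\mathcal I_{D_p}(1)=\Omega(n)$.

**Lemma 6 Needs a Random Rate.** Let $u$ be the indicator that $\omega_1=\dots=\omega_k=0$. At a fixed $p$ we have $u_p=\eta u$ with $\eta=(2p)^{-k}$. Hence $\mathbb E_{\mu_p}\min\{u_p,\eta\}^2=\eta\bar u$, although $\eta/\bar u=(2/p)^k$ is unbounded in $k$.

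## 7 Limitations and outlook

The lower bounds concern an observer who sees the candidates and all the loss differences, and the hard problem depends on $\tau$. We do not determine the worst case of the per-pair measures.

Learnability is measured by the mean of the learning curve, which exceeds its endpoint by a logarithm when the rate is $1/m$. The bagged learner averages over all subsamples, and we make no claim about its running time. A small value of $\mathcal I_D(\tau)$ is an average statement and does not protect each individual point. The worst case for learners with far more samples than their accuracy requires is not determined here.

## A Proof of Lemma 3

Learners may ignore samples, so we may assume that $\varepsilon_m$ is nonincreasing. Put $s_m=\varepsilon_0+\dots+\varepsilon_m\le n\varepsilon$. Let $B_0=A_0$, which satisfies the claims. Note that every $r_k$ is nonnegative.

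For $k\ge1$ put $m=\lfloor k/2\rfloor$. The learner $B_k$ draws $m$ indices from $[k]$ with replacement and runs $A_m$ on those points. Call its output $\vartheta$. Accuracy of $A_m$ at the empirical law gives
$$\mathbb E\sum_{i\le k}f(\vartheta,Z_i)\le kF_D^*-r_k+k\varepsilon_m.\tag{12}$$
Since $k\varepsilon_m\le2(m+1)\varepsilon_m\le2s_m$, this proves the third claim.

Now condition on the set $H$ of drawn indices. The terms with $i\in H$ have expected sum at least $|H|F_D^*-r_{|H|}$. The other terms, of which there are at least $k-m$, involve points independent of $\vartheta$. Comparing with (12),
$$r_k+(k-m)\delta_k\le\max_{j\le m}r_j+k\varepsilon_m.$$

We show by induction that the right side is at most $6s_m$. For $k=1$ it equals $\varepsilon_0$. For $k\ge2$, the induction hypothesis gives $\max_{j\le m}r_j\le6s_{\lfloor m/2\rfloor}$, and monotonicity gives $k\varepsilon_m\le3m\varepsilon_m\le6(s_m-s_{\lfloor m/2\rfloor})$.

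Hence $r_k\le6n\varepsilon$ and $\delta_k\le12n\varepsilon/k\le24n\varepsilon/(k+1)$. ∎

## B Width tools

### B.1 Proof of Lemma 4

If $b=0$, then $V$ is constant and there is nothing to prove. Let $Y=V+\tau G$, $\widehat V=\mathbb E[V\mid Y]$, $v_i=\operatorname{Var}(V_i\mid Y)$ and $E(\tau)=\sum_i\mathbb Ev_i$. The identity of Guo et al. (2005) states that
$$I_\tau(V)=\int_\tau^\infty E(t)\,t^{-3}\,dt.\tag{13}$$
Differentiating Bayes' formula gives $\partial\widehat V_i/\partial Y_i=v_i/\tau^2$.

*Part (a).* Gaussian integration by parts gives $E(\tau)=\tau\,\mathbb E\langle G,\widehat V\rangle\le\tau w(\widehat V)\le\tau w(V)$. Insert this in (13).

*A truncated version.* For $A\ge1$, let $\varphi(g)=g\,\mathbf 1\{|g|\le2A\}$. Integration by parts now gives
$$\tau\,\mathbb E[\varphi(G_i)\widehat V_i]=\mathbb E\Big[\big(1-e^{(G_i^2-4A^2)/2}\big)_+v_i\Big]\ge\tfrac12\,\mathbb E\big[v_i\mathbf 1\{|G_i|\le A\}\big].$$
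Given $(V,G)$, draw independent signs $s_i$ with means $\varphi(G_i)/(2A)$. Then $s$ is uniform on $\{\pm1\}^n$, so
$$\sum_i\mathbb E[\varphi(G_i)\widehat V_i]=2A\,\mathbb E\langle s,\widehat V\rangle\le2Ab.$$
Therefore
$$E(\tau)\le4\tau Ab+\sum_i\mathbb E\big[v_i\mathbf 1\{|G_i|>A\}\big].\tag{14}$$

*Part (b).* We have $v_i=\tau^2\operatorname{Var}(G_i\mid Y)$, so $\mathbb Ev_i^2\le3\tau^4$. Also $\mathbb P(|G_i|>A)\le e^{-A^2/2}$. By Cauchy–Schwarz, the sum in (14) is at most $2n\tau^2e^{-A^2/4}$. The choice $A=2\sqrt{\ln(e+n\tau/b)}$ gives
$$E(\tau)\le10\tau b\sqrt{\ln(e+n\tau/b)}.$$
Insert this in (13), using $\ln(e+nt/b)\le(t/\tau)\ln(e+n\tau/b)$ for $t\ge\tau$.

*Part (c).* Fix $V$ and the other noise coordinates, and regard $v_i$ as a function $v(g)$ of $G_i=g$. Moving from $0$ to $g$ tilts the posterior by $x\mapsto e^{gx_i/\tau}$. As $|x_i|\le1$, this changes the posterior density by a factor within $e^{\pm\alpha|g|}$, where $\alpha=2/\tau$. A variance is a minimum of second moments, so
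$$v(0)e^{-\alpha|g|}\le v(g)\le v(0)e^{\alpha|g|}.$$
Jensen's inequality and Cauchy–Schwarz give
$$\mathbb Ev(G_i)\ge v(0)e^{-\alpha},\qquad\mathbb E\big[v(G_i)\mathbf 1\{|G_i|>A\}\big]\le\sqrt2\,v(0)e^{\alpha^2-A^2/4}.$$
For $A=4+2\alpha$, the sum in (14) is therefore at most $E(\tau)/2$. So $E(\tau)\le32(\tau+1)b$, and (13) finishes the proof. ∎

### B.2 Proof of Lemma 5

The lemma is contained in Theorem 2.1 of Liu and Zadik (2026). For completeness we derive it by lifting to a type class, a device of Liu (2025), from the following theorem.

**Theorem (Bednorz and Latała, 2014).** There is an absolute constant $C_0$ such that every finite set $\mathcal T$ in a Euclidean space lies in a sum $\mathcal T'+\mathcal T''$ with
$$\max\Big\{\mathbb E\sup_{t\in\mathcal T'}\langle g,t\rangle,\ \sup_{t\in\mathcal T''}\|t\|_1\Big\}\le C_0\,\mathbb E\max_{t\in\mathcal T}\langle s,t\rangle,$$
where $g$ is standard Gaussian and $s$ is a uniform sign vector.

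Assume $b=b(V)>0$. Let $M$ be a large multiple of the denominators of the law of $V$. Let $\mathcal T\subset(\mathbb R^n)^M$ consist of the sequences of $M$ blocks whose empirical law is the law of $V$.

A uniformly chosen block of $s$, together with the same block of the maximizer, is a coupling of uniform signs with $V$. Hence $\mathbb E\max_{\mathcal T}\langle s,t\rangle\le Mb$. Write $t=t'(t)+t''(t)$ according to the theorem.

For $(t,l)$ uniform on $\mathcal T\times[M]$ and a value $x$ of $V$, define
$$y'(x)=\mathbb E[t'(t)_l\mid t_l=x],\qquad y''(x)=\mathbb E[t''(t)_l\mid t_l=x].$$
Then $x=y'(x)+y''(x)$ and $\mathbb E\|y''(V)\|_1\le C_0b$. In particular, $y'$ is bounded uniformly in $M$.

Block permutations $\Sigma$ act transitively on the pairs $(t,l)$ with $t_l=x$. So the sequence $(y'(t_l))_l$ is the average over $\Sigma$ of $\Sigma^{-1}t'(\Sigma t)$. The Gaussian law is invariant under $\Sigma$, so
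$$\mathbb E\max_{t\in\mathcal T}\sum_l\langle g_l,y'(t_l)\rangle\le C_0Mb.$$

Finally, take $M$ independent copies $(V_l,g_l)$ of any coupling of $V$ with a standard Gaussian vector. Changing an expected number $O(\sqrt M)$ of the $V_l$ produces an element of $\mathcal T$. By Cauchy–Schwarz, this changes $\mathbb E\sum_l\langle g_l,y'(V_l)\rangle$ by $O(M^{3/4})$, with a constant that depends only on the law of $V$. Thus $w(y'(V))\le C_0b+O(M^{-1/4})$, which is at most $2C_0b$ for large $M$. Take $V'=y'(V)$ and $V''=y''(V)$. ∎

## C Proof of Lemma 6

*Part (i).* Let $\omega^i$ be $\omega$ with entry $i$ replaced by $*$. Differentiating one coordinate at a time gives, for any fixed function $H$,
$$p\,\partial_p\mathbb E_{\mu_p}H=\sum_i\mathbb E_{\mu_p}[H(\omega)-H(\omega^i)],\qquad p\,\partial_pu_p(\omega)=\sum_i[u_p(\omega^i)-u_p(\omega)].$$
Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(x)=\min\{x,\eta\}$. It is convex with a $1$-Lipschitz derivative, so
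$$\Psi(y)-\Psi(x)-\Psi'(x)(y-x)\ge\tfrac12(\Psi'(y)-\Psi'(x))^2.$$
Put $h_p=\min\{u_p,\eta\}$ and $\Phi(p)=\mathbb E_{\mu_p}\Psi(u_p)$. With $x=u_p(\omega)$ and $y_i=u_p(\omega^i)$, the two displays give
$$-p\,\Phi'(p)=\sum_i\mathbb E_{\mu_p}\big[\Psi(y_i)-\Psi(x)-\Psi'(x)(y_i-x)\big]\ge\frac12\sum_i\mathbb E_{\mu_p}\big(h_p(\omega)-h_p(\omega^i)\big)^2.\tag{15}$$

Write $\operatorname{Ent}(H)=\mathbb E[H\ln(H/\mathbb EH)]$. For $p\in[1/2,3/4]$, each coordinate of $\mu_p$ has all its atoms at least $1/4$. So a nonnegative function $h$ of one coordinate satisfies
$$\operatorname{Ent}(h^2)\le\frac{\operatorname{Var}(h^2)}{\mathbb Eh^2}\le\frac{4\max h^2}{\mathbb Eh^2}\operatorname{Var}h\le16\,\mathbb E(h-h(*))^2.$$
By tensorization of entropy and (15), $\operatorname{Ent}_{\mu_p}(h_p^2)\le-24\,\Phi'(p)$. Since $\Phi\ge0$ and $\Phi(1/2)\le\eta\bar u$, averaging over $P$ gives
$$\mathbb E\operatorname{Ent}_{\mu_P}(h_P^2)\le96\,\eta\bar u.$$

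Jensen's inequality under the law with density $h^2/\mathbb Eh^2$ gives, as in Falik and Samorodnitsky (2007),
$$\operatorname{Ent}(h^2)\ge\mathbb Eh^2\,\ln\big(\mathbb Eh^2/(\mathbb Eh)^2\big).$$
Here $\mathbb E_{\mu_p}h_p\le\mathbb E_{\mu_p}u_p=\bar u$. The function $x\ln(x/\bar u^2)$ is convex, so $v=\mathbb Eh_P(\omega)^2$ satisfies
$$v\ln(v/\bar u^2)\le96\,\eta\bar u.$$
Let $t=\eta/\bar u>1$. If $v\ge\bar u^2\sqrt t$, this gives $v\le192\,\eta\bar u/\ln t$. Otherwise $v\le\eta\bar u/\sqrt t\le\eta\bar u/\ln t$.

*Part (ii).* By scaling, take $\tau=1$. For $L\ge1$, let $\nu$ be the mixture of $\mathcal N(0,1)$, with weight $1-e^{-L}$, and the density $e^{-|y|}/2$, with weight $e^{-L}$. Bounding $\nu$ from below by either component,
$$\mathrm{KL}(\mathcal N(x,1)\,\|\,\nu)\le\min\{x^2/2+2e^{-L},\ L+|x|+1\}\le2\min\{x^2,L\}+|x|+2e^{-L}.$$
Mutual information is at most the mean divergence from any fixed law, so
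$$I_1(\xi)\le2\,\mathbb E\min\{u_P(\omega)^2,L\}+\bar u+2e^{-L}.$$
If $\bar u\ge1/e$, take $L=1$ to get $I_1(\xi)\le5\bar u$. Otherwise take $L=\ln(1/\bar u)$, and apply (i) with $\eta=\sqrt L$. Since $\ln(\eta/\bar u)\ge L$, we get $I_1(\xi)\le384\bar u/\sqrt L+3\bar u\le400\bar u$. ∎

## D Proof of Proposition 7

**The Prior.** Put $s=144K\sqrt{N/n}$, which is at most $1/2$ when $c_0$ is small. Put $\kappa=s^{-2}-1\ge1/(2s^2)$. Draw the $p_x$ independently, with $(1+p_x)/2\sim\mathrm{Beta}(\kappa/2,\kappa/2)$. Then $\mathbb Ep_x^2=s^2$ and $\mathbb Ep_x^4\le3s^4$, so $\mathbb E|p_x|\ge s/2$ by Hölder's inequality.

Let $\theta$ be the vector that the learner outputs. Its excess risk at $D_p$ is $\frac a{3N}\sum_x(|p_x|-p_x\theta_x)$. Since $3K\varepsilon/a=s/4$, accuracy gives
$$\sum_x\mathbb Ep_x\theta_x\ge Ns/4.$$

**Fingerprinting.** Let $\phi(z)=ye_x\in\mathbb R^N$ for a labelled point $z=(x,y)$, and $\phi(z)=0$ for other points. Put
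$$\Delta_i=\phi(Z_{0,i})-\phi(Z_{1,i}),\qquad S=\sum_i\sigma_i\Delta_i=S^{\mathrm{tr}}-S^{\mathrm{gh}},$$
where $S^{\mathrm{tr}}$ and $S^{\mathrm{gh}}$ are the sums of $\phi$ over the training points and over the ghosts.

Let $n_x$ count the labelled training points at $x$. The posterior mean of $p_x$ given the training set is $S_x^{\mathrm{tr}}/(\kappa+n_x)$, so $\mathbb E\theta_xS^{\mathrm{tr}}_x=\mathbb E[\theta_xp_x(\kappa+n_x)]$. Given $p$, the ghosts are independent of $\theta$, so $\mathbb E\theta_xS_x^{\mathrm{gh}}=\mathbb E[\theta_xp_x]\,\mathbb En_x$. Also $\mathbb E|p_x(n_x-\mathbb En_x)|\le s\sqrt{n/N}=144K$. Hence
$$\mathbb E\langle\theta,S\rangle\ge\frac{\kappa Ns}4-144KN\ge\frac{\sqrt{nN}}{1152K}-144KN.\tag{16}$$

**The Observer.** Let $Y=X+\tau G$, and let $A$ be the set of pairs with no labelled candidate. Call a pair *useful* if its training point is null and its ghost is a probe. The number of useful pairs is $\mathrm{Bin}(n,1/9)$. By Chebyshev's inequality, the event $\mathcal E$ that there are at least $M$ of them has probability at least $1-36/n$.

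On $\mathcal E$, run the reader on the learner's key and the first $M$ useful pairs, with noisy losses $\sigma_iY_i$. Off $\mathcal E$, set $\widetilde\theta=0$. Then $\widetilde\theta$ is a function of $\widetilde Z$, $U_A$, $Y$ and the key.

Condition on $p$, $U$, the seed, the training set, the kinds of the ghosts and the labelled ghosts. This fixes $\theta$, the key, $\mathcal E$, $S$ and every $\Delta_i$. The ghost probes remain independent and uniform, and the noise remains independent Gaussian. So, conditionally, $\widetilde\theta$ has mean $\theta\mathbf 1_{\mathcal E}$ and its coordinates have second moments at most $2$.

Since $|\langle\theta,S\rangle|\le2n$, (16) gives, for $c_0$ small and $n_0$ large,
$$\mathbb E\langle\widetilde\theta,S\rangle\ge\mathbb E\langle\theta,S\rangle-72\ge\frac{\sqrt{nN}}{2304K},\qquad\mathbb E\sum_i\langle\widetilde\theta,\Delta_i\rangle^2\le8n.\tag{17}$$

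**Information.** Given $(p,\widetilde Z,U_A)$, the remaining bits $U_{A^c}$ are uniform, and $\Delta_i=0$ for $i\in A$. For $t>0$, consider
$$t\sum_i\sigma_i\langle\widetilde\theta,\Delta_i\rangle-\frac{t^2}2\sum_i\langle\widetilde\theta,\Delta_i\rangle^2 .$$
If $U_{A^c}$ is replaced by an independent copy while $\widetilde\theta$ is kept, the exponential of this quantity has mean at most one, because $\cosh x\le e^{x^2/2}$. The Donsker–Varadhan inequality and (17), optimized over $t$, therefore give
$$I(U_{A^c};Y,\text{key}\mid p,\widetilde Z,U_A)\ge\frac{(\mathbb E\langle\widetilde\theta,S\rangle)^2}{16n}\ge c_1N,\qquad c_1=(9216K)^{-2}.$$
By the chain rule, the left side is at most
$$I(U;Y,\text{key}\mid p,\widetilde Z)\le I(U;Y\mid p,\widetilde Z)+\ln\Gamma\le\sup_p\mathcal I_{D_p}(\tau)+\ln\Gamma.\qquad∎$$
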